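# FALSE ALARMS BETWEEN FITTED GAUSSIAN GRAPHICAL MODELS: THE CRITICAL LENGTH OF MATCHED WINDOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anomalies among $n$ sensors are often localized by fitting a sparse Gaussian graphical model to each of two data windows and scoring every sensor by a conditional Kullback–Leibler divergence between the fits. We determine how long the windows must be for this procedure to stay silent when nothing has changed. The setting is two independent windows of equal length $m$, fitted by likelihood with ridge weight $\lambda\in[0,1]$ on one fixed graph of bounded degree. For well-conditioned Gaussian models on that graph, the worst-case critical length is $m_*=\min\{n^{2/5},1/\lambda\}$. All scores tend to zero when $m\gg m_*\log n$, whereas polynomially many healthy sensors can receive diverging scores when $m\to\infty$ with $m\le m_*^{1-\delta}$. With a fixed positive ridge, the graphical model assumption can be replaced by a concentration assumption. Logarithmically many observations then suppress false alarms and confine a single fault, of fixed size on the graph, to a list of bounded length.

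## References Cited

[1] D. Phan, M. Menickelly, J. Kalagnanam, T. Idé, Learning sparsity-constrained Gaussian graphical models in anomaly detection, U.S. Patent 11,216,743 B2, 2022.

[2] T. Idé, A. Lozano, N. Abe, Y. Liu, Proximity-based anomaly detection using sparse structure learning, SDM, 2009.

[3] A. Rothman, P. Bickel, E. Levina, J. Zhu, Sparse permutation invariant covariance estimation, Electron. J. Stat., 2008.

[4] P. Ravikumar, M. Wainwright, G. Raskutti, B. Yu, High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence, Electron. J. Stat., 2011.

[5] J. Fan, L. Xue, H. Zou, Strong oracle optimality of folded concave penalized estimation, Ann. Statist., 2014.

[6] Z. Meng, D. Wei, A. Wiesel, A. Hero, Marginal likelihoods for distributed parameter estimation of Gaussian graphical models, arXiv:1303.4756.

[7] A. Gangrade, B. Nazer, V. Saligrama, Lower bounds for two-sample structural change detection in Ising and Gaussian models, arXiv:1710.10366.

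[8] O. Bousquet, A. Elisseeff, Stability and generalization, JMLR, 2002.

[9] J. Neyman, E. Scott, Consistent estimates based on partially consistent observations, Econometrica, 1948.

[10] D. Cox, E. Snell, A general definition of residuals, JRSS B, 1968.

[11] A. Dempster, Covariance selection, Biometrics, 1972.

[12] S. Lauritzen, *Graphical Models*, Oxford, 1996.

[13] R. Vershynin, *High-Dimensional Probability*, Cambridge, 2018.

[14] G. Pisier, Probabilistic methods in the geometry of Banach spaces, Lecture Notes in Math. 1206, 1986.

## BACKGROUND

An engineer monitoring a plant needs to know which sensors have changed their behavior. Idé et al. [2] proposed fitting a dependency graph to a normal window and to a current window, and comparing the two conditional laws of each sensor. Phan et al. [1] replaced the $\ell_1$ penalty in this procedure by an $\ell_0$ constraint and a ridge penalty. They observed that without the ridge a few fitted entries can become so large that their scores hide real faults. Their theorems concern optimization. They leave open when this failure occurs and how much ridge prevents it.

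Existing statistical bounds show that two fits agree by showing that each is accurate. Frobenius bounds such as [3] require $m$ to grow at least linearly with the number of edges. Entrywise bounds [4, 5] allow $m\asymp\log n$, but assume control of the maximum row sum of an inverse Hessian. Neither describes what happens when both fits are inaccurate and their errors may cancel.

Our question concerns this likelihood procedure. Other estimators, based on local marginals, are accurate from $O(\log n)$ observations when the graphical model is correct [6]. Logarithmic length is necessary for change detection by any method [7].

## BRIEF SUMMARY

For independent windows of equal length on a fixed bounded-degree graph, Theorems 1 and 3 give matching exponents for well-conditioned Gaussian models on that graph. Without a ridge, the worst-case critical length is $n^{2/5}$. Below that length, the critical ridge weight is $1/m$. Theorem 2 shows that a fixed ridge permits logarithmic windows even for misspecified, non-Gaussian or serially dependent data, provided each window is a Lipschitz image of a Gaussian vector with bounded second moments.

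The exponent $2/5$ arises as follows. Each part of the likelihood has a bias of order $1/m$. About $m^2$ sensors can amplify this to a constant, and $n/m^2$ such groups can jointly push one fitted covariance toward the boundary of the positive definite cone. We arrange that it can meet that boundary in two places, whose sample positions differ by about $m^{-1/2}$. Once $n/m^2\gg\sqrt m$, sampling noise decides which place takes the load, and independent windows can decide differently.

The accumulation of small biases goes back to Neyman and Scott [9], and second-order bias expansions to work such as [10]. Stability from strong convexity is also a known principle [8]. We apply it in a scale-free metric, so no lower bound on the fitted eigenvalues is needed.

## DETAILED DESCRIPTION

Let $G$ be a graph on $n\ge2$ sensors with maximum degree at most $d$, and let $N(i)$ consist of $i$ and its neighbors. Let $L_G$ be the space of symmetric matrices supported on the diagonal and the edges, with coordinate projection $P_G$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|_s$ for the entrywise $\ell_s$ norm. Put $\omega(t)=t-1-\log t$.

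A window is an $m\times n$ data matrix $Y$, and $S=Y^TY/m$. We consider two classes.

- A **model window** has independent rows with law $N(0,\Sigma)$, where $\Theta=\Sigma^{-1}\in L_G$ has spectrum in $[1/K,K]$.
- A **regular window** is a $\sqrt K$-Lipschitz function of a standard Gaussian vector $Z$, with $\mathbb E S_{ii}\le K$ for all $i$.

Model windows are regular. So is any centered Gaussian time series whose full space–time covariance has norm at most $K$. Unless stated otherwise, positive constants $c,C$ depend only on $d$ and $K$.

We use three standard inequalities [13, 14]. A $\rho$-Lipschitz function of $Z$ deviates from its mean by more than $\rho t$ with probability at most $2e^{-t^2/2}$. For smooth $f$ and $s\ge2$,
$$\|f(Z)-\mathbb Ef(Z)\|_{L^s}\le C\sqrt s\,\big\|\,\|\nabla f(Z)\|\,\big\|_{L^s}.\tag{1}$$
For a model window, a fixed symmetric $U$ and $2\le s\le m$,
$$\|\langle U,S-\Sigma\rangle\|_{L^s}\le C\|U\|_F\sqrt{s/m}.\tag{2}$$

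### Fitting a Model on a Given Support

Once its support is fixed, the $\ell_0$–$\ell_2$ problem of [1] becomes
$$\min_{X\in L_G,\ X\succ0}\ \operatorname{tr}(SX)-\log\det X+\tfrac\lambda2\|X\|_F^2.\tag{3}$$
We call its minimizer the *fit*. It is unique when it exists, and it always exists for $\lambda>0$. Windows $A$ and $B$ give fits $X^A$ and $X^B$, with the same $G$, $m$ and $\lambda$.

**Remark 1.** The graph may be selected from independent data by any method, including an $\ell_0$ search with a degree bound. We do not treat a separate $\ell_0$ search in each window. Without further assumptions that search is unstable at every length. For example, with two identical independent correlated couples and a budget of one edge, the windows select different edges with probability $1/2$.

### The Anomaly Score of a Sensor

The expected divergence between the conditional laws of sensor $i$ under precision matrices $X$ and $X'$ is
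$$d_i(X,X')=\frac12\,\omega\!\left(\frac{X'_{ii}}{X_{ii}}\right)+\frac{u^TX^{-1}u}{2X'_{ii}},\qquad u=X'e_i-\frac{X'_{ii}}{X_{ii}}Xe_i.\tag{4}$$
Following [1, 2], the score is
$$a_i=\max\{d_i(X^A,X^B),\,d_i(X^B,X^A)\}.$$
For $X,X'\in L_G$, these conditional laws involve only $N(i)$. By the chain rule, $d_i$ is therefore at most the divergence between the two marginals on $N(i)$.

### Consequences of Stationarity

A positive definite $X\in L_G$ is the fit exactly when
$$P_G(X^{-1})=P_G(S)+\lambda X.\tag{5}$$
For fits $X,X'$ to data $S,S'$, put $\Delta=X'-X$ and
$$J=\langle\Delta,X^{-1}-X'^{-1}\rangle=\|X^{-1/2}\Delta X'^{-1/2}\|_F^2.$$

**Lemma 1.** *For every $v\ne0$,*
$$\left|\log\frac{v^TX^{-1}v}{v^TX'^{-1}v}\right|^2\le J\le\min\left\{\frac1{4\lambda},\ \|X\|\,\|X'\|\right\}\|P_G(S-S')\|_F^2.$$
*This remains true if a finite convex penalty is added to (3).*

**Proof 1.** Subtracting the stationarity conditions gives
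$$J+\lambda\|\Delta\|_F^2=\langle\Delta,P_G(S-S')\rangle.\tag{6}$$
With a convex penalty, monotonicity of its subdifferential gives (6) with $\le$. The bound involving $1/(4\lambda)$ follows by completing the square. The other follows from $\|\Delta\|_F^2\le\|X\|\|X'\|J$.

If $t_k$ are the eigenvalues of $X^{-1}X'$, then
$$J=\sum_k(t_k+t_k^{-1}-2)\ge\max_k\log^2t_k.$$
The ratio in the statement lies between the extreme $t_k$. ∎

**Lemma 2.** *For a model window with $m\ge C\log n$ and $\lambda\in[0,1]$, with probability at least $1-n^{-2}$ the fit exists and can be written as $X=X_0+X_1$, where*
$$\|X_0\|\le C,\qquad\|X_1\|_F\le C(1+R),\qquad R=n\left(\lambda+\frac{\log n}m\right)^2.$$

**Proof 2.** The operator $D\mapsto P_G(\Sigma D\Sigma)$ on $L_G$ has spectrum in $[K^{-2},K^2]$. Let $D\in L_G$ solve $P_G(\Sigma D\Sigma)=P_G(S-\Sigma)$. Each entry of $D$ equals $\langle U,S-\Sigma\rangle$ for a fixed $U$ with $\|U\|_F\le K^2$. By (2) and a union bound, with the stated probability,
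$$\|D\|\le(d+1)|D|_\infty\le C\sqrt{(\log n)/m}\le 1/(2K).$$

Set $\tilde X=\Theta-D\in L_G$ and $T=\Sigma+\Sigma D\Sigma+\lambda\tilde X$. Both have spectrum in $[c,C]$, and
$$\tilde XT=I-(D\Sigma)^2+\lambda\tilde X^2.$$
On $L_G$, the objective (3) equals, up to a constant,
$$\sum_k\omega\big(t_k(XT)\big)+\tfrac\lambda2\|X-\tilde X\|_F^2,$$
where $t_k(\cdot)$ denotes eigenvalues. Its sublevel sets are compact, so the fit exists. Its value at $\tilde X$ is at most $CR$.

Since $\omega(t)\ge c\min\{(t-1)^2,|t-1|\}$, the fit satisfies $\sum_k(t_k(XT)-1)^2\le C(R+R^2)$. Take $X_0=T^{-1}$. ∎

### Agreement of Two Fits

The next lemma compares a fit with a deterministic center, which need not be close to the true model.

**Lemma 3.** *Consider a regular window. Suppose that on an event $\mathcal E$ of probability at least $1-n^{-2}$ the fit exists, and that any two outcomes in $\mathcal E$ satisfy $J\le\Lambda^2\|P_G(S-S')\|_F^2$. Let $m\ge C(1+\Lambda^2)\log n$ and $\zeta=\Lambda\sqrt{(\log n)/m}$. Then, with probability at least $1-C/n^2$, fits $X,X'$ to two independent copies of the window satisfy, for every $i$,*
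$$(1-C\zeta)(X^{-1})_{N(i)}\preceq(X'^{-1})_{N(i)}\preceq(1+C\zeta)(X^{-1})_{N(i)},\qquad a_i\le C\zeta^2.$$

**Proof 3.** Let $y_i$ be the columns of $Y$. Intersect $\mathcal E$ with the event that $\|y_i\|\le2\sqrt{Km}$ for all $i$. This costs probability at most $ne^{-m/2}$. For two outcomes in the resulting event,
$$|S_{ij}-S'_{ij}|\le2\sqrt{K/m}\,\big(\|y_i-y_i'\|+\|y_j-y_j'\|\big).$$
Bounded degree gives $\|P_G(S-S')\|_F\le C\|Z-Z'\|/\sqrt m$.

Fix $v\neq0$. By Lemma 1, $f=\log(v^TX^{-1}v)$ is a $\rho$-Lipschitz function of $Z$ on $\mathcal E$, with $\rho=C\Lambda/\sqrt m$. Extend it to the whole space with the same constant. Gaussian concentration gives $\mathbb E|e^{f-\mathbb Ef}-1|\le C\rho$. Hence $\bar\Sigma=\mathbb E[X^{-1}\mid\mathcal E]$ is finite and positive definite, and
$$v^T\bar\Sigma v=e^{\mathbb Ef}(1+O(\rho)).$$
Applying concentration again, on $\mathcal E$ and outside a set of probability $2n^{-4}$,
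$$v^TX^{-1}v=(1+O(\zeta))\,v^T\bar\Sigma v.$$

Use this for the at most $n(d+1)^2$ deterministic vectors $(\bar\Sigma_{N(i)})^{-1/2}(e_j+e_k)$ with $j,k\in N(i)$. By polarization, $(X^{-1})_{N(i)}$ lies between $(1\pm C\zeta)\bar\Sigma_{N(i)}$. The same holds for $X'$. The two marginals on $N(i)$ thus have divergence $O(\zeta^2)$ in both directions, which bounds $a_i$. ∎

**Theorem 1.** *Let $A,B$ be independent model windows with the same law. Let $\lambda\in[0,1]$ and $m_*=\min\{n^{2/5},1/\lambda\}$. If $m\ge Cm_*\log n$, then with probability at least $1-C/n^2$ both fits exist and*
$$\max_i a_i\le C\,\frac{m_*\log n}{m}.$$

**Proof 4.** If $\lambda\ge n^{-2/5}$, apply Lemmas 1 and 3 with $\Lambda^2=1/(4\lambda)$. Otherwise $\lambda+(\log n)/m\le2n^{-2/5}$, so Lemma 2 gives $\|X\|\le Cn^{1/5}$. Apply Lemmas 1 and 3 on that event with $\Lambda^2=Cn^{2/5}$. ∎

**Theorem 2.** *Let $A,B$ be independent regular windows of length $m$, and let $\lambda\in(0,1]$.*

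*(a) If they have the same law and $m\ge C\lambda^{-1}\log n$, then $\max_i a_i\le C(\log n)/(\lambda m)$ with probability at least $1-C/n^2$. This remains true if a finite convex penalty, such as an $\ell_1$ penalty, is added to (3).*

*(b) Suppose instead that the laws coincide after deleting one column $i_0$, and that $\gamma=\|P_G(\mathbb ES^B-\mathbb ES^A)\|_F>0$. There are $c,C$, depending only on $d,K,\lambda$, such that for $m\ge C\gamma^{-2}\log n$ the following holds for the fits (3), with probability at least $1-C/n^2$. The set $\{i:a_i\ge c\gamma^2\}$ contains $i_0$ and has at most $C$ elements.*

**Proof 5.** Part (a) follows from Lemmas 1 and 3.

For (b), construct a third window $A'$ that has the law of $A$, is independent of $A$, and shares all columns except $i_0$ with $B$. Then $E=P_G(S^B-S^{A'})$ is supported on row and column $i_0$. In particular, $\gamma\le C$. Concentration of the norms $\|y_i\pm y_j\|$ shows that, with the required probability, all three windows have $S_{ii}\le4K$ and
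$$\gamma/2\le\|E\|_F\le2\gamma.$$

Pairing (5) with row $i$ of $X$ gives
$$1=\sum_{j\in N(i)}X_{ij}S_{ij}+\lambda\|Xe_i\|^2.$$
Thus every row of each fit is bounded, and $\|X\|\le C$. By (5), $(X^{-1})_{ii}\le C$. Consequently $X_{ii}\ge c$ and $cI\preceq(X^{-1})_{N(i)}\preceq CI$. Formula (4) now yields
$$c\|(X^B-X^A)e_i\|^2\le a_i\le C\|(X^B-X^A)e_i\|^2.\tag{7}$$

Apply (6) with $X=X^{A'}$ and $X'=X^B$. Every entry of $X^{-1}-X'^{-1}=X^{-1}\Delta X'^{-1}$ has magnitude at most $C\sqrt J$. Since $E$ has at most $2d+1$ nonzero entries, (5) and (6) give
$$\gamma^2\le C(J+\lambda\|\Delta\|_F^2)=-C\langle\Delta,E\rangle\le C\gamma\|\Delta e_{i_0}\|.$$
Hence $\|\Delta e_{i_0}\|\ge c\gamma$. Equation (6) also gives $\|\Delta\|_F\le2\gamma/\lambda$.

Finally, row $i$ of a fit is row $i$ of the inverse of $(X^{-1})_{N(i)}$. Lemma 3 therefore gives $\|(X^A-X^{A'})e_i\|\le C\sqrt{(\log n)/m}$ for every $i$. The assumption on $m$ makes this a sufficiently small multiple of $\gamma$. Both assertions follow from (7). ∎

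### Description of the Extremal Network

Fix $\theta\in(0,0.01]$. From here on, constants may depend on $\theta$, but never on $m$, $n$, $\lambda$ or the height of a tree.

A *pair* is two sensors $(x,y)$ with law $N(0,I_2)$. We use three Gaussian gadgets. The graph of a gadget is the support of its precision matrix, and in no gadget is a pair joined by an edge. All $\xi_j$ below are fresh independent standard normals.

**Source.** To a pair attach
$$u_1=x-y+\xi_1,\qquad u_2=\tfrac35(x+y)+\xi_2,\qquad u_3=u_2+\tfrac45(x+y)+\xi_3.$$
The marginal precision matrices of $\{x,y,u_1\}$ and $\{x,y,u_2,u_3\}$ have pair blocks
$$\begin{pmatrix}2&-1\\-1&2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}2&1\\1&2\end{pmatrix},\tag{8}$$
and none of their entries vanishes. The two $xy$ entries cancel in the joint precision.

**Stop.** To a pair attach
$$w_1=x-y+\sqrt\tau\,\xi_1,\qquad w_2=x-y+\sqrt\tau\,\xi_2,\qquad w_0=x+y+\sqrt{\tau/2}\,\xi_0.$$
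The $xy$ precision entry is $-1/\tau-1/\tau+2/\tau=0$.

**Lever $(\mu,\varepsilon,r)$.** Take an upper pair $(x,y)$ and a lower pair $(x',y')$ with cross-covariance $B$. Given these pairs, draw two more sensors $(p,q)$ from the normal law with mean $\Gamma\,(x+x',\,y-\mu y')^T$ and covariance $\varepsilon^2\Gamma$. Here
$$B=r\begin{pmatrix}1&-\mu\\1&0\end{pmatrix},\qquad\Gamma=\begin{pmatrix}1&\nu\\\nu&1\end{pmatrix},\qquad\nu=-\frac{\varepsilon^2r^2}{\det(I-BB^T)}.$$

The precision of the two pairs alone has $xy$ entry $-\nu/\varepsilon^2$ and $x'y'$ entry $\mu\nu/\varepsilon^2$. The conditional density of $(p,q)$ cancels both. For small $r>0$, the graph consists exactly of the triangles $\{x,x',p\}$ and $\{y,y',q\}$ and the edges $xy'$, $x'y$, $pq$. Indeed, the last three weights are $\mu r+O(r^2)$, $-r+O(r^2)$ and $-\nu/(\varepsilon^2(1-\nu^2))$.

The parameter $r$ serves only to make these three weights nonzero. The *ideal lever* is the limit $r=0$, considered on the same graph. Its pairs are independent, and
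$$p=x+x'+\varepsilon\xi_1,\qquad q=y-\mu y'+\varepsilon\xi_2.$$

**Tower.** Take a complete binary tree of height $h\ge h_0$. Put a pair at each node, a source at each leaf, and a stop at the root $o$. Join each node $v$ to each child by a lever with parameters

- $(\sqrt2,\varepsilon_1,r_1)$ if $v$ has height at most $h_0$;
- $(1+\theta,\varepsilon_2,r_2)$ otherwise.

Generate the sensors from the root downward, with gadgets conditionally independent given their shared pair. The parameters are chosen in Lemmas 4 and 5. A subtree of height $h_0$, without the stop, is called an *amplifier*.

The precision of a tower is the sum of the gadget precisions, less multiples of $I_2$ on shared pairs. Its graph is therefore the union of the gadget graphs. It has $O(2^h)$ sensors and maximum degree $9$, and its edge weights are bounded away from zero.

Its spectrum lies in a fixed interval $[1/K,K]$. To see this, note that at $r_1=r_2=0$ the map from independent standard innovations to sensors and its inverse both have bounded row and column sums. Small $r_1,r_2$ change the precision by $O(r_1+r_2)$ in operator norm.

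### False Alarm Analysis

We use two classical facts [11, 12]. First, the inverse of an unregularized fit is the positive definite completion of the data on $G$ that has maximum determinant. Second, positive definite clique blocks on a chordal graph admit a completion. The maximum determinant is the product of the clique determinants divided by the product of the separator determinants.

Given symmetric data $S'$ and a node $v$, let $V_v(t)$ be the infimum of $-\log\det$ over positive definite matrices on the subtree at $v$, without the stop, that agree with $S'$ on the diagonal and edges and have entry $t$ at the pair of $v$. This function is convex. Say that $v$ **pushes with force $F$** if $V_v$ is finite on $[0,\tau]$ and
$$V_v(t)\ge V_v(\tau)+F(\tau-t)\qquad\text{for all }t\le\tau.$$

**Lemma 4.** *There are $\varepsilon_1,r_1,F_0\in(0,1)$ such that for every large $m$ there is a height $h_0$, with $2^{h_0}\le m^{2/(1-2\theta)}$, for which the following holds. With probability at least $1-m^{-10}$ over the sample covariance $S$ of an amplifier, its root pushes with force $F_0$, for all $\tau\in(0,F_0]$ and all $S'$ with $\|P_G(S'-S)\|_F\le F_0$.*

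**Proof 6.** *Step 1: expansion.* Let $\bar G$ be the chordal graph whose cliques are the levers and the two sets in each source described before (8). Let $M$ be the set of added edges. It consists of the pairs and four internal entries per lever. If $k_v$ cliques contain the pair at $v$, put
$$\Psi(A)=-\sum_{\mathcal C}\log\det A_{\mathcal C}+\sum_v(k_v-1)\log\det A_v,\qquad A\in L_{\bar G}.$$
This is the minimum of $-\log\det$ over completions of $A$, so it is convex. The map $\Phi=-\nabla\Psi$ is the inverse of $X\mapsto P_{\bar G}X^{-1}$. Expand it as
$$\Phi(P_{\bar G}\Sigma+E)=\Theta-\Phi_1E+\Phi_2(E,E)+\cdots.$$
Then $\Phi_1=H^{-1}$, where $HE=P_{\bar G}(\Sigma E\Sigma)$. With $K_{\mathcal C}=(\Sigma_{\mathcal C})^{-1}$,
$$\Phi_2(E,E)=\sum_{\mathcal C}K_{\mathcal C}E_{\mathcal C}K_{\mathcal C}E_{\mathcal C}K_{\mathcal C}-\sum_v(k_v-1)E_v^2,$$
where blocks are padded with zeros.

Cliques have bounded size and bounded overlap. Hence the Hessian of $\Psi$ has spectrum in $[c,C]$ whenever $|E|_\infty\le c_0$, for some constant $c_0$. On that set the cubic remainder has Frobenius norm at most $C|E|_6^3$.

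Let $Q$ be the compression of $\Phi_1$ to matrices supported on $M$. Define
$$W=P_{\bar G}(S-\Sigma),\qquad z_1=-Q^{-1}P_M\Phi_1W,\qquad E=W+z_1,$$
$$z_2=Q^{-1}P_M\Phi_2(E,E),\qquad b=\mathbb Ez_2.$$
Thus $P_M\Phi_1E=0$.

*Step 2: the origin of the bias.* We have $\operatorname{Cov}(W)=2H/m$. It follows that $\operatorname{Cov}(z_1)=2Q^{-1}/m$ and that $z_1$ is uncorrelated with $E$. Therefore $Qb=\beta/m$, where
$$\beta=mP_M\big[\mathbb E\Phi_2(W,W)-\mathbb E\Phi_2(z_1,z_1)\big].$$

The Wishart identity gives
$$m\,\mathbb E[K_{\mathcal C}W_{\mathcal C}K_{\mathcal C}W_{\mathcal C}K_{\mathcal C}]=(|\mathcal C|+1)K_{\mathcal C}.$$
For levers and separators this vanishes on $M$. By (8), each source contributes $-4+5=1$ at its pair.

Now consider $\Phi_2(z_1,z_1)$. The separator terms are diagonal. The two cliques of a source make opposite contributions at its pair, because the blocks (8) are conjugate under $y\mapsto-y$. In an ideal lever, $K_{\mathcal C}$ is block diagonal with respect to the two triangles, while $z_1$ is block off-diagonal. So $K_{\mathcal C}z_1K_{\mathcal C}z_1K_{\mathcal C}$ is block diagonal and vanishes on $M$.

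Consequently $\beta$ equals $1+O(r_1)$ at leaf pairs and $O(r_1)$ elsewhere. The implied constants depend only on $\varepsilon_1$.

*Step 3: amplification.* The matrix $b$ minimizes $\frac12\langle z,Qz\rangle-\langle z,\beta\rangle/m$. Write $t_v$ for the entry of $z$ at the pair of $v$, and first take $r_1=0$.

In a lever, express $z$ as a perturbation $U$ of the cross-covariance between $(x,x',\xi_1)$ and $(y,y',\xi_2)$. The quadratic part of $-\log\det$ is $\|U\|_F^2$. The constraints are $U_{xy}=t$, $U_{x'y'}=t'$, $U_{xy'}=U_{x'y}=0$ and
$$(1,1,\varepsilon_1)\,U\,(1,-\sqrt2,\varepsilon_1)^T=0.$$
Minimizing over the five remaining entries gives
$$t^2+t'^2+k(t-\sqrt2\,t')^2,\qquad k=(5\varepsilon_1^2+\varepsilon_1^4)^{-1}.$$
Each source clique contributes $5t^2$. After subtracting the separator terms, the reduced quadratic form is
$$\sum_vt_v^2+8\sum_{v\text{ leaf}}t_v^2+k\sum_{v'\text{ child of }v}(t_v-\sqrt2\,t_{v'})^2.$$

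Eliminate variables from the leaves upward, now including the linear term. The subtree at a node $v$ of height $\ell$ reduces to $\alpha_\ell t_v^2-2f_vt_v/m$ plus a constant. We have $\alpha_0=9$, $f_v=1$ at leaves, and
$$\alpha_{\ell+1}=1+\frac{2k\alpha_\ell}{\alpha_\ell+2k},\qquad g_\ell=\frac{\sqrt2}{1+\alpha_\ell/(2k)}.$$
Here $g_\ell$ is the ratio of $f_v$ at height $\ell+1$ to the average of $f$ over the two children.

Choose $\varepsilon_1$ so that $k>21$ and $1+k^{-1/2}<2^\theta$. The recursion maps $[1/2,2\sqrt k]$ into its interior. On this interval, $2^{1/2-\theta}<g_\ell<\sqrt2$.

A single elimination step is a fixed finite-dimensional calculation, continuous in $r_1$. For small $r_1>0$, it follows that $\alpha_\ell$ stays in this interval and
$$2^{1/2-\theta}\le g_\ell\le3/2.$$
These numbers do not depend on the total height. By Step 2, the recursion for $f_v$ acquires an additive error $O(r_1)$. Put $\Pi_\ell=g_0\cdots g_{\ell-1}$. Since $\sum_\ell\Pi_\ell^{-1}\le C$, we obtain $f_v=\Pi_\ell(1+O(r_1))$. Fix $r_1$ so that $\Pi_\ell/2\le f_v\le2\Pi_\ell$.

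Let $\eta>0$ be a small constant, on which the constants in the rest of this proof do not depend. Let $h_0$ be the largest integer with $\Pi_{h_0}\le\eta m$. Then $\Pi_{h_0}\ge2\eta m/3$ and $2^{h_0}\le m^{2/(1-2\theta)}$. The root entry of $b$ lies in $[c\eta,C\eta]$.

Back substitution at a child $v'$ of height $\ell$ gives
$$t_{v'}=(g_\ell/2)\,t_v+O(\Pi_\ell/m).$$
Internal lever entries are $O(|t_v|+|t_{v'}|+1/m)$. Since $g_\ell/2\le3/4$ and $2^{-(1/2-\theta)}<3/4$, all entries of $b$ at depth $j$ are $O(\eta(3/4)^j)$. As $2(3/4)^4<1$,
$$|b|_4\le C\eta.\tag{9}$$

*Step 4: fluctuations.* Put $\sigma=\sqrt{(\log m)/m}$ and $s=\lceil20\log m\rceil$. The amplifier has $n_0\le Cm^{2.05}$ sensors. By (2), $|E|_\infty$ has $L^{2s}$ norm at most $C\sigma$, and $\max_iS_{ii}$ has bounded $L^s$ norm.

An entry of $z_2$ equals $\langle U,\Phi_2(E,E)\rangle$ for a fixed $U$ with $\|U\|_F\le C$. Its gradient in $W$ has Frobenius norm at most $C|E|_\infty$. By bounded degree, its gradient in the underlying Gaussian vector has norm at most
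$$C|E|_\infty\big(\max_iS_{ii}/m\big)^{1/2}.$$
Inequality (1), Markov's inequality and a union bound show that, with probability at least $1-m^{-10}$,
$$|E|_\infty\le C\sigma,\qquad|z_2-b|_\infty\le C\sigma^2.\tag{10}$$
On this event we also have $\|z_2\|_F\le C\sqrt{n_0}\,\sigma^2$.

*Step 5: the exact minimizer.* Set $F_0=\eta^2$ and
$$\tilde A=P_{\bar G}\Sigma+E+z_2+P_G(S'-S).$$
This matrix agrees with $S'$ on $G$. By the definitions of $E$ and $z_2$, together with (9) and (10),
$$\|P_M\Phi(\tilde A)\|_F\le C\big(|E|_\infty\|z_2\|_F+|z_2|_4^2+\sqrt{n_0}\,|E|_\infty^3+F_0\big)\le C\eta^2$$
for large $m$, because $\sqrt{n_0}\,\sigma^3\to0$.

For small $\eta$, $\Psi$ is uniformly strongly convex on the Frobenius ball of radius $c_0/2$ about $\tilde A$. Its minimizer over the entries in $M$ is therefore within $C\eta^2$ of $\tilde A$. The root entry $t^*$ of that minimizer lies in $[c\eta,C\eta]$.

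On $[0,t^*]$, the root function $V$ is finite and satisfies $V(t)\ge V(t^*)+c(t^*-t)^2$. For $\tau\le\eta^2$, the chord from $\tau$ to $t^*$ thus has slope at most $-c\eta\le-\eta^2$. Convexity finishes the proof. ∎

Now set $\tau=\theta F_0/4$ and $\varepsilon_2=\theta^2\tau/4$. Call $S'$ *$e$-close* on a gadget if it differs from the gadget's covariance by at most $e$ on the diagonal and edges.

**Lemma 5.** *For sufficiently small constants $r_2,e>0$, the following holds. Let $v$ have height above $h_0$, and let $S'$ be $e$-close on the two levers below $v$. If both children push with force $F\ge F_0$, then $v$ pushes with force $(2-5\theta)F$.*

**Proof 7.** Write $\mu=1+\theta$ and $\varepsilon=\varepsilon_2$. For the pair at $v$, put $\psi_v(t)=-\log(S'_{xx}S'_{yy}-t^2)$. For a child $v'$, let $\chi_{v'}(t,t')$ be the minimum of $-\log\det$ over completions of its lever with pair entries $t,t'$, less $\psi_v(t)+\psi_{v'}(t')$. Set $\chi_{v'}=\infty$ if there is no such completion. The determinant formula gives
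$$V_v(t)=\psi_v(t)+\sum_{v'}\inf_{t'}\big[\chi_{v'}(t,t')+V_{v'}(t')\big].\tag{11}$$

The residuals $\bar p=p-x-x'$ and $\bar q=q-y+\mu y'$ have variances determined by the data on the two triangles. Put $\chi_0=-\log(\operatorname{Var}\bar p\,\operatorname{Var}\bar q)$. For small $r_2$ and $e$, three properties hold.

1. *We have $\chi\ge\chi_0$.* Replace $(p,q)$ by $(\bar p,\bar q)$, which preserves the determinant, and apply Fischer's inequality.

2. *If $\chi(t,t')<\infty$, then $|t-\mu t'|\le4\varepsilon$.* In any completion,
$$\operatorname{Cov}(p-\bar p,\,q-\bar q)=t-\mu t'+S'_{x'y}-\mu S'_{xy'}.$$
The entries $S'_{x'y},S'_{xy'},S'_{pq}$ are $O(r_2+e)$. The residuals have variance $\varepsilon^2+O(r_2+e)$, and $p,q$ have variance below $2.1$. Apply Cauchy–Schwarz.

3. *For $t'\in[0,\tau]$, we have $\chi(\mu t',t')\le\chi_0+\theta\tau^2/2$.* For the ideal data, take independent pairs with correlations $\mu t'$ and $t'$, and independent residuals. This is a completion attaining $\chi_0$. Now use uniform continuity.

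By property 3, $V_v$ is finite on $[0,\mu\tau]$, and each infimum in (11) at $t=\mu\tau$ is at most
$$\chi_0+V_{v'}(\tau)+\theta\tau^2/2.$$
At $t=\tau$, property 2 forces $t'\le(\tau+4\varepsilon)/\mu<\tau$. By property 1 and the hypothesis, the infimum is then at least
$$\chi_0+V_{v'}(\tau)+F\theta\tau\,\frac{1-\theta}{1+\theta}.$$
Also $\psi_v(\mu\tau)-\psi_v(\tau)\le3\theta\tau^2$. Hence
$$\frac{V_v(\tau)-V_v(\mu\tau)}{\theta\tau}\ge(2-4\theta)F-4\tau\ge(2-5\theta)F.$$
Convexity finishes the proof. ∎

At the stop, let $\nu_j(t)$ be the conditional variance of $w_j$ given the root pair, computed from $S'$ with pair entry $t$. It is a Schur complement, and so is concave in $t$. For population data,
$$\nu_1(t)=\nu_2(t)=2+\tau-\frac2{1-t},\qquad\nu_0(t)=2+\frac\tau2-\frac2{1+t}.$$
Decrease $e$ so that, for $e$-close data, the following holds on $[-\tau,\tau]$. The function $\nu_0$ is increasing and has a zero in $(-\tau,0)$. The functions $\nu_1,\nu_2$ have derivatives in $[-3,-1]$ and zeros $T_1,T_2\in(0,\tau)$. These zeros are smooth functions of the data.

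**Lemma 6.** *Let $X$ be the unregularized fit of a tower to $S'$. Suppose $S'$ is $e$-close on the stop and the root pushes with force $F>0$. Then*
$$T_1\le T_2\ \Longrightarrow\ X_{w_1w_1}\ge F/18,\qquad T_1\ge T_2+m^{-1/2}\ \Longrightarrow\ X_{w_1w_1}\le\sqrt m.$$

**Proof 8.** The root pair entry $\hat t$ of $X^{-1}$ minimizes $V_o(t)-\sum_{j=0}^2\log\nu_j(t)$, and $X_{w_jw_j}=1/\nu_j(\hat t)$. By concavity of the $\nu_j$, we have $-\tau<\hat t<\min(T_1,T_2)$.

At $\hat t$, the right derivative of $V_o$ is at most $-F$, and $-\log\nu_0$ is decreasing. Optimality therefore gives
$$F\le3/\nu_1(\hat t)+3/\nu_2(\hat t).$$
Since $T_j-\hat t\le\nu_j(\hat t)\le3(T_j-\hat t)$ for $j=1,2$, we get $\min(T_1,T_2)-\hat t\le6/F$. This proves the first implication. The second follows from $\nu_1(\hat t)\ge T_1-T_2$. ∎

**Theorem 3.** *For every $\delta\in(0,1)$ there are $K$ and $m_0$ with the following property. Let $\lambda\in[0,1]$ and*
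$$m_0\le m\le\big(\min\{n^{2/5},1/\lambda\}\big)^{1-\delta}.$$
*There is a Gaussian graphical model on $n$ sensors with maximum degree $9$, spectrum in $[1/K,K]$, and all edge weights at least $1/K$ in magnitude, for which the following holds. If two independent windows of length $m$ from this model are fitted by (3) on its exact graph, then with probability at least $1-1/n$, at least $n^{\delta/2}$ sensors have $a_i\ge m^{\delta/10}$.*

**Proof 9.** Take $\theta=\delta/100$. The hypothesis implies $\lambda\le m^{-1-\delta}$. First consider one tower, with $h$ the least integer such that $2^h\ge m^{5/2+\delta/4}$. Then $h\ge h_0$.

Let $X$ be its fit to one window. By (5), $X$ is also the unregularized fit to $S'=S+\lambda X$. Lemma 2 applies with $R\le Cm^{1/2+\delta/4}\log^2m$. With probability $1-o(1)$ it gives
$$|S'-S|_\infty\le C\lambda(1+R)=o(m^{-1/2}),\tag{12}$$
and, on every amplifier,
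$$\|P_G(S'-S)\|_F\le C\lambda(\sqrt{n_0}+1+R)=o(1).$$
Here we used $\sqrt{n_0}\le Cm^{1+3\theta}$.

By a union bound, with probability $1-o(1)$ the event of Lemma 4 holds for all amplifiers, and $S'$ is $e$-close on all gadgets. Lemma 4 is uniform in $S'$, so the dependence of $S'$ on the sample is harmless. By Lemma 5, the root pushes with force
$$F=F_0(2-5\theta)^{h-h_0}\ge F_0\,2^{(1-4\theta)(h-h_0)}\ge F_0\,\frac{2^{(1-4\theta)h}}{m^2}.\tag{13}$$
For our choice of $h$, this is at least $F_0m^{1/2+\delta/8}$.

The law of the stop is fixed. By the central limit theorem and the delta method, $\sqrt m\,(T_1(S)-T_2(S))$ converges to a centered normal law. The limit is nondegenerate, since the limiting covariance of the sample entries is nonsingular and $T_1-T_2$ has nonzero derivative in $S_{w_1w_1}$. By (12), the same limit holds with $S'$ in place of $S$.

Each alternative of Lemma 6 thus has probability bounded below. With probability at least $c$, window $B$ satisfies the first alternative and window $A$ the second. In that event,
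$$X^B_{w_1w_1}/X^A_{w_1w_1}\ge F_0m^{\delta/8}/18.$$
By (4), $a_{w_1}\ge m^{\delta/10}$ for large $m$.

Finally, take as many independent towers as fit within $n$ sensors, and make the remaining sensors independent standard normals. Since $m^{5/2+\delta/4}\le n^{1-0.9\delta}$, there are at least $cn^{0.9\delta}$ towers. Problem (3) separates over components. All fits exist almost surely, because the graph has a chordal supergraph with cliques of size at most six. A Chernoff bound finishes the proof. ∎

**Remark 2.** Theorem 1 cannot be deduced from accuracy of the individual fits. Take $\lambda=0$ and one tower with $n\asymp2^h\asymp m^{9/4}$. By (13), Lemma 6 and symmetry in $w_1,w_2$, each fit has an entry exceeding $m^{1/8}$ with probability tending to one, although $\Theta$ is bounded. Yet Theorem 1 bounds every score between the two fits by $O(m^{-1/10}\log m)$. This cancellation uses the fact that the two fits have the same law, which is why the windows are given equal length.

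### What Is Established

For two independent windows of equal length, fitted on one fixed graph of bounded degree:

1. For well-conditioned Gaussian models on that graph, all false scores tend to zero once $m\gg\min\{n^{2/5},1/\lambda\}\log n$.
2. Neither exponent can be improved, even with the exact graph, degree nine, and edge weights bounded away from zero.
3. For regular windows and a fixed positive ridge, $O(\gamma^{-2}\log n)$ observations place a single faulty sensor in a list of bounded length, where $\gamma$ is the size of the change in second moments on the graph.
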